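# How Many Generations per Prompt? Sharp Limits on Revealing Prompt-Level Disagreement

Claude

*Autonomous unpublished manuscript*

## Abstract

Two prompt-guided generative models may behave alike on some kinds of prompts and differently on others. PromptSplit was proposed on the premise that these categories can be found without generating many outputs for each prompt. We determine how far this premise holds. Suppose that we observe $n$ prompts with $m$ outputs from each model, and that on every prompt the models either agree or have mass at least $\varepsilon$ in their top $d$ disagreement modes. For large $d$, we prove that the best-matching prompt category can be found if and only if
$$m\cdot\min\{m,\log n\}\gtrsim (d/\varepsilon^2)^{2/3}.$$
The algorithm works for every normalized kernel and assumes nothing about how outputs depend on prompts. The critical number of generations per prompt is therefore $(d/\varepsilon^2)^{1/3}$: below this order, no number of prompts helps. For $d$-dimensional features, we also find the minimax error of measuring a category's disagreement, for all $n$, $m$ and $d$. The critical number for that task is $\sqrt d/\varepsilon$. Our main tool is a determinant of the two kernel covariances that remains bounded when the sample size is made complex.

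## 1 Introduction

Text-to-image systems and language models are now available in many variants, and aggregate scores say little about how two of them differ. A useful comparison names the kinds of prompts on which their outputs diverge.

Lotfian, Jalali and Farnia [1] proposed PromptSplit for this purpose. Let $\Lambda_t$ be the difference between the two models' output kernel covariances at prompt $t$. A direct approach would estimate each $\Lambda_t$ from many generations. They suggest that this expense may be unnecessary when only the categories are wanted, and instead decompose the single operator
$$\Lambda_{X,Y|T}=\mathbb E\big[\phi_T(T)\phi_T(T)^\top\otimes\Lambda_T\big],$$
where $\phi_T$ embeds the prompt. Their theory concerns the approximation of this operator's spectrum. It leaves the underlying question open: *how many generations per prompt does any method need to find where two models disagree?*

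If the disagreeing prompts form exactly one of the candidate categories, two generations are enough. Natural categories are not that pure, so one wants the category that matches the disagreeing prompts best. We show that an arbitrarily small fixed impurity raises the requirement from two to a power of $d$, and we find that power.

The table gives the optimal order of $m$ for a fixed class of categories. In the middle column, $n$ is a sufficiently large polynomial in $d/\varepsilon$.

| Task | Polynomially many prompts | Unlimited prompts |
|---|---|---|
| Find an exactly matching category | $2$ | $2$ |
| Find the best-matching category | $(d/\varepsilon^2)^{2/3}/\log n$ | $(d/\varepsilon^2)^{1/3}$ |
| Measure a category's disagreement to $\pm\varepsilon$ | $d/(\varepsilon^2\log n)$ | $\sqrt d/\varepsilon$ |

Pooling prompts thus helps in a precise way. It can locate disagreement when no individual prompt can be classified, and it can reduce the per-prompt cost to its square root. With polynomially many prompts, however, it saves only a logarithmic factor in the worst case.

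In summary, this work (i) gives an identification algorithm for every normalized kernel, (ii) proves a matching lower bound for all methods and all numbers of prompts, and (iii) determines the minimax error of measuring disagreement.

## 2 Related Works

**Comparison of generative models.** Kernel covariance differences were used to find modes that distinguish unconditional models in [2, 3], and were extended to prompts in [1]. Kernel discrepancies between conditional distributions are studied in [4]. The value of a second response to the same input is known; see, for example, [5].

**Comparison of two distributions.** Testing equality of two distributions on $d$ symbols takes $\Theta((d/\varepsilon^2)^{2/3}+\sqrt d/\varepsilon^2)$ samples [6, 7, 8]. Estimating their distance to constant accuracy takes $\Theta(d/\log d)$ samples [9, 10]. These results concern one prompt and commuting covariances. Tests for collections of distributions [11] address a global null hypothesis, and do not estimate the fraction of members that violate it. Our hard instance builds on the heavy and light symbols of [6, 7].

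**Populations of parameters.** With $n$ coins tossed $m$ times each, the distribution of their biases can be learned at rates $1/m$ and $1/\sqrt{m\log n}$ in the respective regimes [12, 13]. This is the closest earlier work, and it treats one scalar per individual. Here every prompt carries two operators that need not commute. We borrow Fourier constructions of nearly unbiased scores from [14, 15], and the combination of duality and complex analysis from [16].

**Polynomial methods.** The exponent $1/3$ appears in the quantum collision problem [17, 18]. Our use of Markov's polynomial inequality follows [17], and the two-stage algorithm of [18] suggested the two scales in our determinant. For constant accuracy, distance estimation has approximate degree $\widetilde\Omega(\sqrt d)$ [19]. Quantum lower bounds with dependence on $\varepsilon$ are collected in [20]; these do not imply degree lower bounds. For testing two unknown distributions, the best degree upper bound we know of is $O(\sqrt d/\varepsilon)$, which follows from [21]. We also use the determinant-preserving random matrices of [22].

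## 3 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The symbols $c,C$ denote positive absolute constants that may change between occurrences. A subscript $\delta$ allows dependence on $\delta$ alone.

### 3.1 Per-Prompt Kernel Covariance Differences

Let $\phi$ map outputs to unit vectors in a separable real Hilbert space. This covers the normalized kernels of [1], including the Gaussian kernel. For a prompt $t$, set
$$\rho_t=\mathbb E[\phi(X)\phi(X)^\top\mid t],\qquad \sigma_t=\mathbb E[\phi(Y)\phi(Y)^\top\mid t],\qquad \Lambda_t=\rho_t-\sigma_t .$$
Let $D_d(t)\in[0,1]$ be the sum of the $d$ largest positive eigenvalues of $\Lambda_t$, or of all of them if there are fewer. When the feature dimension is at most $d$, we have $D_d(t)=\frac12\|\Lambda_t\|_1$. For the *exact-match kernel* $\mathbf 1\{x=x'\}$ on $d$ outputs, $D_d(t)$ is the total variation (TV) distance between the two output distributions.

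**Definition 1.** Two models are *$(d,\varepsilon)$-separated* if every prompt satisfies $\Lambda_t=0$ or $D_d(t)\ge\varepsilon$. Their *disagreement set* is $\mathrm{Dis}=\{t:\Lambda_t\ne0\}$.

### 3.2 Prompt Categories and Sampling

We observe independent prompts $t_1,\dots,t_n\sim P_T$. For each prompt, we observe $m$ independent outputs of each model.

The candidate categories form a countable class $\mathcal G$ of prompt sets with VC dimension at most $v$, where $v\ge1$. Examples include unions of topics and rational halfspaces in a prompt embedding. The error of a category is
$$\mathrm{err}(G)=P_T(G\,\triangle\,\mathrm{Dis}).$$
For i.i.d. pairs $(t_i,V_i)$, we use the standard bound [23, Theorems 2.6.4 and 2.14.1]
$$\mathbb E\sup_{G\in\mathcal G}\Big|\frac1n\sum_i\mathbf 1_G(t_i)V_i-\mathbb E[\mathbf 1_G(t_1)V_1]\Big|\le C\sqrt{\frac{v\,\mathbb EV_1^2}{n}}. \tag{1}$$

## 4 Method

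We begin with the elementary case in which some category is exactly right.

**Proposition 1.** *Suppose the models are $(d,\varepsilon)$-separated and $\mathrm{Dis}\in\mathcal G$. With $m=2$ and $n\ge C_\delta vd^2/\varepsilon^4$, one can find a category of error at most $\delta$ with probability at least $1-\delta$. With $m=1$, $d\ge2$ and $\varepsilon\le1/2$, no number of prompts suffices in general.*

*Proof.* See Appendix A.2. ∎

The statistic behind Proposition 1 estimates $\|\Lambda_t\|_F^2$. In an impure category, a few prompts with a large value can outweigh all the others. We therefore need a score whose mean is close to the *indicator* of disagreement.

### 4.1 Detecting Disagreement via a Determinant

Fix a prompt and drop its subscript. Choose $1\le\ell\le s$ and put $\gamma=\frac19\sqrt{\ell/s}$. For complex $w$, define
$$h(z)=3\int_0^1(1-u)^2e^{-uz}\,du,\qquad H_w=h(sw\sigma)-h(sw\rho),$$
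$$F(w)=\det\big(I-\gamma H_1(H_1+H_w)\big).$$
The operator $H_w$ is trace class, so this Fredholm determinant is an entire function of $w$. The product $sw$ plays the role of a sample size.

To estimate $F$, call a *stream* a Poisson process of rate $s$ on $[0,1]$ in which each arrival $u_j$ carries the feature $\phi_j$ of a fresh output of one model. For $|1-w|\le1$, let
$$R_w(u)=\prod_{u_j\le u}(I-w\phi_j\phi_j^\top),\qquad \widehat h_w=3\int_0^1(1-u)^2R_w(u)\,du,$$
with later factors on the left. One stream from each model gives $\widehat H_w=\widehat h^Y_w-\widehat h^X_w$. Three independent pairs of streams give
$$\widehat F(w)=\det\Big(I-\gamma\widehat H^{(1)}_1\big(\widehat H^{(2)}_1+\widehat H^{(3)}_w\big)\Big).$$

**Proposition 2.** *For every normalized kernel, the following hold.*

1. *$|F(w)|\le1$ whenever $\operatorname{Re}w\ge0$. If $\Lambda=0$, then $F\equiv1$.*
2. *If $|1-w|\le1$, then $\mathbb E\widehat F(w)=F(w)$ and $\mathbb E|\widehat F(w)|^2\le e^{C\ell}$.*
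3. *If $D_d\ge\varepsilon$ and $\|\Lambda\|_F^2\le A/s$ with $A\ge1$, then*
$$|F(\ell)|\le\exp\left(-\frac{c\,\varepsilon^2}{d(s\ell)^{-3/2}+A^4\varepsilon^{-8}(s\ell)^{-1/6}}\right).$$

*Proof.* See Appendix A.3. ∎

### 4.2 Extrapolation in the Sample Size

The informative value $F(\ell)$ corresponds to $s\ell$ generations, while we have only $O(s)$. Boundedness on a half-plane lets us bridge this gap. Let $\psi$ be the probability density proportional to $(\sin y/y)^6$, and put $\psi_L(y)=L\psi(Ly)$.

**Lemma 1.** *Let $f$ be bounded and analytic on $\operatorname{Re}\zeta>0$. For $a>0$ and $L\ge1$,*
$$\int_{\mathbb R}\psi_L(y-i)f(1+a+iy)\,dy=\int_{\mathbb R}\psi_L(y)f(a+iy)\,dy,\qquad \int_{\mathbb R}|\psi_L(y-i)|\,dy\le Ce^{6L}.$$

*Proof.* We have $|\psi(x+iu)|\le Ce^{6|u|}(x^2+u^2)^{-3}$. This gives the inequality. It also justifies moving the integral of $\psi_L(y)f(a+iy)$ from $\mathbb R$ to $\mathbb R-i$, which gives the identity. ∎

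Extrapolation makes the variance exponential in $\ell$. Averaging over prompts pays for this cost, which explains the factor $\log n$.

> **Algorithm 1: Identification of Prompt Categories**
>
> **Input:** The prompts and outputs, the class $\mathcal G$, and parameters $\alpha,\ell$. Set $s=\lfloor m/7\rfloor$ and $L=\ell/\alpha$. Perform steps 1–3 for each prompt $t_j$.
>
> 1. Compute the empirical difference $\widehat\Lambda$ from $s$ outputs of each model. Draw the arrival times of six streams.
> 2. If $\|\widehat\Lambda\|_F^2>2/(\alpha s)$, or some stream has more than $2s$ arrivals, set $S_j=1$.
> 3. Otherwise, fill the streams with unused outputs and set
> $$S_j=1-\operatorname{Re}\int_{\mathbb R}\psi_L(y-i)\,\widehat F\Big(\frac1{1+1/\ell+iy}\Big)\,dy .$$
>
> **Output:** A category $\widehat G$ minimizing $\sum_j\mathbf 1_G(t_j)(1-2S_j)$ over $\mathcal G$.

The score uses the outputs only through their Gram matrix. The integral may be replaced by one importance sample with density proportional to $|\psi_L(y-i)|$. This preserves its mean and our second-moment bound, and the linear algebra then costs $O(m^3)$ per prompt. The last step is ordinary weighted classification.

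### 4.3 The Sharp Threshold

**Theorem 1.** *For every $\delta\in(0,1/10]$ there are constants $c_\delta,C_\delta>0$ such that the following holds. Let $0<\varepsilon\le1/12$, $d\ge\varepsilon^{-90}$ and $\Gamma=(d/\varepsilon^2)^{2/3}$.*

*(a) Suppose that $n\ge C_\delta v$ and*
$$m\min\{m,\log(n/v)\}\ge C_\delta\Gamma .$$
*There are parameters $\alpha,\ell$, depending only on $\delta,m,n,v$, for which Algorithm 1 has the following guarantee. For every normalized kernel and every $(d,\varepsilon)$-separated pair of models, with probability at least $1-\delta$,*
$$\mathrm{err}(\widehat G)\le\inf_{G\in\mathcal G}\mathrm{err}(G)+\delta,\qquad \sup_{G\in\mathcal G}\Big|\frac1n\sum_j\mathbf 1_G(t_j)S_j-P_T(G\cap\mathrm{Dis})\Big|\le\delta .$$

*(b) Suppose that*
$$m\min\{m,\log(en)\}\le c_\delta\Gamma .$$
*Consider the exact-match kernel on $d$ outputs, and let $\mathcal G$ consist of two complementary halves of a sufficiently large finite prompt set. For every procedure, there is a $(d,\varepsilon)$-separated pair of models for which one category has error at most $\delta$, yet the procedure returns the other with probability at least $1/2-\delta$.*

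*Proof.* See Appendices A.4 and A.5. ∎

In part (b), at least a $1-2\delta$ fraction of one category disagrees, and at most a $2\delta$ fraction of the other does. Even so, no method can reliably tell which is which. The construction needs only $O_\delta(n^2)$ prompts. These can be embedded as unit vectors at mutual distance at least one in dimension $O_\delta(\log(en))$. The lower bound therefore also applies to models that are 1-Lipschitz from such an embedding to total variation.

For discrete outputs, the mean of a score is a polynomial of degree at most $2m$ in the output probabilities $(p,q)$. The two proofs thus also show that, in the range of Theorem 1, distinguishing $p=q$ from $\mathrm{TV}(p,q)\ge\varepsilon$ has approximate degree $\Theta((d/\varepsilon^2)^{1/3})$ in these variables.

## 5 Measuring the Disagreement of a Category

We next ask how large a category's disagreement is. Assume that the features lie in $\mathbb R^d$ with $d\ge2$, as they do for normalized embeddings or random Fourier features. No separation is assumed. Define
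$$\theta(G)=\mathbb E\big[\mathbf 1_G(T)D_d(T)\big],\qquad \mathcal R(n,m)=\min\left\{1,\sqrt{\frac{d}{m\min\{m,\log(enm)\}}}\right\}.$$

**Theorem 2.** *For all $m\ge1$ and $n\ge v$, there is an estimator such that, for every such feature map and every pair of models,*
$$\mathbb E\sup_{G\in\mathcal G}|\widehat\theta(G)-\theta(G)|\le C\Big(\sqrt{v/n}+\mathcal R(n/v,m)\Big).$$
*For the exact-match kernel and the category of all prompts, every estimator has worst-case expected error at least $c\,(n^{-1/2}+\mathcal R(n,m))$.*

*Proof.* See Appendices A.6 and A.7. ∎

With unlimited prompts, the minimax error is of order $\min\{1,\sqrt d/m\}$. For fixed $\varepsilon$ and $d^{1/3}\ll m\ll d^{1/2}$, one can therefore find where separated models disagree, although one cannot in general estimate how much two models disagree.

## 6 Conclusion

We determined how many generations per prompt are needed to locate and to measure disagreement between generative models. For both tasks, pooling prompts multiplies the effective number of generations by a logarithm, until that number reaches $m^2$. Methods such as PromptSplit, which can be run with one output per prompt, must therefore draw on further structure, such as a direction of disagreement shared across a category.

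These are worst-case theoretical results. Reaching the critical values of $m$ requires exponentially many prompts, and the lower bounds show that this is unavoidable. We have not optimized the constants or the exponent $90$. The identification threshold for smaller $\varepsilon$ remains open.

## Appendix A: Proofs

### A.1 Auxiliary Lemmas

**Lemma 2.** *Let $U$ be a real function of a Poisson process of total intensity $\nu$. Suppose that adding a point changes $U$ by at most $b$. Then $\operatorname{Var}U\le C\nu b^2$. If $b\le2$, also $\mathbb Ee^{U-\mathbb EU}\le e^{C\nu b^2}$.*

*Proof.* Given their number $N$, the points are i.i.d., and replacing one changes $U$ by at most $2b$. McDiarmid's bound gives $\mathbb E[e^U\mid N]\le e^{g(N)}$, where $g(N)=\mathbb E[U\mid N]+Nb^2/2$. For $b\le2$, the function $g$ is $2b$-Lipschitz. With an independent copy $N'$, Jensen's inequality and symmetry give
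$$\mathbb Ee^{g(N)-\mathbb Eg(N)}\le\mathbb E\cosh\big(2b(N-N')\big)=e^{2\nu(\cosh2b-1)}.$$
This proves the exponential bound. Applying it to $\tau U$ and letting $\tau\to0$ gives the variance bound. ∎

A random matrix is *determinant preserving* [22] if the expectation of each minor equals the corresponding minor of its expectation. Deterministic matrices have this property. For independent matrices, it passes to block-diagonal combinations and, by Cauchy–Binet, to products. It therefore also passes to sums and differences.

**Lemma 3.** *Let $|1-w|\le1$, and consider a stream with $\|\phi_j\|\le1$ and covariance $\rho$. Then $R_w(u)$ and $\widehat h_w$ are contractions, and adding an arrival changes each by at most $|w|$ in trace norm. In finite dimension, $\widehat h_w$ is determinant preserving with mean $h(sw\rho)$.*

*Proof.* Every factor is a contraction within trace-norm distance $|w|$ of $I$. This proves the first assertions.

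Stack $R_w(u)$ above $3\int_0^u(1-x)^2R_w(x)\,dx$ to form a matrix $W(u)$. Between arrivals, $W'=B(u)W$ for a deterministic matrix $B(u)$. An arrival multiplies $W$ on the left by $I-E$, where $E=\operatorname{diag}(w\phi\phi^\top,0)$.

Write $\wedge^jM$ for the matrix of $j\times j$ minors of $M$, and put $M^{[j]}=\frac{d}{d\tau}\wedge^j(I+\tau M)|_{\tau=0}$. The latter is linear in $M$. Since $E$ has rank at most one, the minors of $I+\tau E$ are affine in $\tau$, so $\wedge^j(I-E)=I-E^{[j]}$. Cauchy–Binet now gives
$$\frac d{du}\,\mathbb E\wedge^jW=(B-s\,\mathbb EE)^{[j]}\;\mathbb E\wedge^jW .$$
The case $j=1$ gives $\mathbb ER_w(u)=e^{-suw\rho}$. It also shows that $\wedge^j\mathbb EW$ solves the displayed equation with the same initial value. Hence $\mathbb E\wedge^jW=\wedge^j\mathbb EW$. Finally, $\widehat h_w$ is a submatrix of $W(1)$. ∎

For distributions $p,q$ on $[d]$, put $Q_{p,q}=p^{\otimes m}\otimes q^{\otimes m}$. For a prior $\pi$ on pairs, put $Q_\pi=\int Q_{p,q}\,d\pi$. The next lemma turns approximate indistinguishability into exact indistinguishability.

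**Lemma 4.** *Let $d\ge2$ and $\|Q_{\pi_0}-Q_{\pi_1}\|_1\le\kappa$. One can mix into each prior a weight of at most $e^{9m}\kappa$, carried by pairs with $\mathrm{TV}\ge1/2$, so that the resulting laws are equal.*

*Proof.* The difference $Q_{\pi_0}-Q_{\pi_1}$ is a combination of point masses symmetrized within each block of $m$ outputs, with total absolute weight at most $\kappa$. By polarization, the symmetrization of $\delta_{x_1}\otimes\dots\otimes\delta_{x_m}$ is
$$\frac1{m!}\sum_{\emptyset\ne I\subseteq[m]}(-1)^{m-|I|}|I|^m\,p_I^{\otimes m},$$
where $p_I$ is the empirical distribution of $(x_j)_{j\in I}$. These coefficients have absolute sum at most $(2e)^m$.

For any $(p,q)$, let $p_\tau=(1-\tau)\delta_1+\tau p$ and $q_\tau=(1-\tau)\delta_2+\tau q$. Their distance is at least $1/2$ for $\tau\le1/4$, and $Q_{p_\tau,q_\tau}$ is a polynomial of degree at most $2m$ in $\tau$. Interpolation at the Chebyshev extrema of $[0,1/4]$ expresses its value at $1$ with total absolute weight $T_{2m}(7)\le14^{2m}$, where $T_{2m}$ is the Chebyshev polynomial.

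Thus $Q_{\pi_0}-Q_{\pi_1}=Q_{\nu_+}-Q_{\nu_-}$ for positive measures $\nu_\pm$ on pairs with $\mathrm{TV}\ge1/2$. Their masses are equal and at most $(28e)^{2m}\kappa\le e^{9m}\kappa$. Normalize $\pi_0+\nu_-$ and $\pi_1+\nu_+$. ∎

**From priors to models.** Let $P_T$ be uniform on $N$ prompts. Assign $\pi_0$ or $\pi_1$ to each prompt, and draw its pair of output distributions independently from that prior. A prompt is sampled twice with probability at most $n^2/N$. Hence any two assignments produce data laws at total variation distance at most
$$n\|Q_{\pi_0}-Q_{\pi_1}\|_1+n^2/N. \tag{2}$$
As $N\to\infty$, averages of bounded quantities over the prompts concentrate at their prior means. A lower bound for these random models then gives a lower bound for some fixed pair of models.

### A.2 Proof of Proposition 1

For $j=1,2$, let $M_j=\phi(x_j)\phi(x_j)^\top-\phi(y_j)\phi(y_j)^\top$, and put $U=\operatorname{tr}(M_1M_2)$. Then $|U|\le2$ and $\mathbb E[U\mid t]=\|\Lambda_t\|_F^2$. This mean is zero off $\mathrm{Dis}$ and at least $\varepsilon^2/d$ on it.

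The objective $\mathbb E[\mathbf 1_G(T)(U-\varepsilon^2/(2d))]$ therefore falls short of its value at $\mathrm{Dis}$ by at least $\varepsilon^2\mathrm{err}(G)/(2d)$. Maximize its empirical version, and apply (1) and Markov's inequality.

For $m=1$, let $q$ be uniform on two symbols. Under $\pi_0$ let $p=q$, and under $\pi_1$ let $p$ be a point mass at one of the two symbols, chosen at random. Then $Q_{\pi_0}=Q_{\pi_1}$. Assign the priors to two halves of the prompt set in either order, and apply (2). ∎

### A.3 Proof of Proposition 2

For trace-class $M$, applying $\log x\le x-1$ to the eigenvalues of $(I-M)^*(I-M)$ gives
$$|\det(I-M)|\le\exp\big(-\operatorname{Re}\operatorname{tr}M+\tfrac12\|M\|_F^2\big). \tag{3}$$

**Part 1.** The function $h$ satisfies $|h|\le1$ on the closed right half-plane, and it is positive and decreasing on $[0,\infty)$. Integration by parts gives
$$\operatorname{Re}h(iy)=\frac{6(y-\sin y)}{y^3},\qquad \frac d{dy}\operatorname{Re}h(iy)=-\frac{6(2+\cos y)}{y^4}\Big(y-\frac{3\sin y}{2+\cos y}\Big).$$
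The last bracket vanishes at zero and has derivative $(1-\cos y)^2/(2+\cos y)^2$. Thus $\operatorname{Re}h(iy)$ is nonincreasing in $|y|$.

Take complete orthonormal eigenbases with $\rho a_j=p_ja_j$ and $\sigma b_k=q_kb_k$. Expanding in these two bases gives
$$J(w):=\operatorname{tr}(H_1H_w)=\sum_{j,k}\langle a_j,b_k\rangle^2\big(h(sq_k)-h(sp_j)\big)\big(h(swq_k)-h(swp_j)\big). \tag{4}$$
By the two monotonicity properties, every summand has nonnegative real part when $w$ is imaginary. Each summand is bounded and analytic on the right half-plane, so by the Poisson integral formula its real part is nonnegative there too. Hence $\operatorname{Re}J(w)\ge0$.

We have $J(1)=\|H_1\|_F^2$, $\|H_1+H_w\|\le3$ and $\gamma\le1/9$. Inequality (3) therefore yields
$$|F(w)|\le\exp\big(-\tfrac\gamma2J(1)-\gamma\operatorname{Re}J(w)\big)\le1. \tag{5}$$
If $\Lambda=0$, then $H_1=0$ and $F\equiv1$.

**Part 2.** Let $N$ be the total number of arrivals, and put $M=\widehat H_1^{(1)}(\widehat H_1^{(2)}+\widehat H_w^{(3)})$. By Lemma 3, each $\widehat H$ has norm at most $2$, and $\|\widehat H_1^{(1)}\|_1\le N$. Hence $\|M\|_1\le4N$ and $\|M\|_F^2\le32N$.

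In finite dimension, Lemma 3 and independence give $\mathbb E\widehat F(w)=F(w)$ and $\mathbb E\operatorname{tr}M=J(1)+J(w)$. In infinite dimension, project $\phi$ onto increasing finite-dimensional subspaces with dense union. The operators converge in trace norm, and $|\widehat F|\le e^{4\gamma N}$. Both identities follow by dominated convergence.

By (3), $|\widehat F(w)|^2\le e^U$, where $U=-2\gamma\operatorname{Re}\operatorname{tr}M+32\gamma^2N$. Part 1 gives $\mathbb EU\le192\gamma^2s$. Adding an arrival changes $\operatorname{tr}M$ by at most $4$, and hence $U$ by at most $12\gamma$. Lemma 2 gives $\mathbb Ee^U\le e^{C\gamma^2s}\le e^{C\ell}$.

**Part 3.** In the two eigenbases, $\Lambda$ has entries $(p_j-q_k)\langle a_j,b_k\rangle$. Let $\Lambda^\tau$ retain only the entries with $p_j,q_k\le\tau$, so that $\Lambda^\infty=\Lambda$. For $\tau\le\tau'$, the matrix $\Lambda^{\tau'}-\Lambda^\tau$ is supported on the union of at most $1/\tau$ rows and $1/\tau$ columns. Its rank is at most $2/\tau$, so
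$$\|\Lambda^{\tau'}-\Lambda^\tau\|_1\le\sqrt{2/\tau}\,\|\Lambda^{\tau'}\|_F. \tag{6}$$
Restricting the integral for $-h'(x)$ to $u\le1/(2+2x)$ shows that $-h'(x)\ge c(1+x)^{-2}$ for $x\ge0$. For real $w>0$, all terms of (4) are nonnegative, and thus
$$\|\Lambda^\tau\|_F^2\le C\,\frac{(1+s\tau)^2(1+sw\tau)^2}{s^2w}\,J(w). \tag{7}$$

Put $B=8A/\varepsilon^2$, and choose
$$\tau_1=\frac1{s\ell}\ \le\ \tau_2=\frac1{s\ell^{2/3}}\ \le\ \tau_3=\frac Bs .$$
By (6), $\|\Lambda-\Lambda^{\tau_3}\|_1\le\varepsilon/2$. The sum of the $d$ largest singular values is a norm, and its value at $\Lambda$ is at least $\varepsilon$. It is bounded both by the trace norm and by $\sqrt d$ times the Frobenius norm. Using (6) again,
$$\frac\varepsilon2\le\sqrt d\,\|\Lambda^{\tau_1}\|_F+\sqrt{2/\tau_1}\,\|\Lambda^{\tau_2}\|_F+\sqrt{2/\tau_2}\,\|\Lambda^{\tau_3}\|_F .$$
Apply (7) with $w=\ell$ to the first two terms and with $w=1$ to the third. This gives
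$$\varepsilon^2\le C\big(J(1)+J(\ell)\big)\Big(\frac d{s^2\ell}+\frac{B^4\ell^{2/3}}s\Big)\le C\gamma\big(J(1)+J(\ell)\big)\Big(\frac d{(s\ell)^{3/2}}+\frac{B^4}{(s\ell)^{1/6}}\Big),$$
where the last step uses $\ell\le s$. Substituting into (5) finishes the proof. ∎

### A.4 Proof of Theorem 1(a)

Let $\alpha$ be a sufficiently small absolute multiple of $\delta$. Fix a prompt. Let $Z$ be the real part of the integral in step 3, computed with unrestricted streams and without step 2.

Since $|1-1/\zeta|\le1$ for $\operatorname{Re}\zeta\ge1$, Proposition 2 applies to every value of $\widehat F$ in this integral. With $f(\zeta)=F(1/\zeta)$, Lemma 1 and Minkowski's inequality give
$$\mathbb EZ=\operatorname{Re}\int\psi_L(y)f(1/\ell+iy)\,dy,\qquad \mathbb EZ^2\le e^{C\ell/\alpha}. \tag{8}$$
Thus $|\mathbb EZ|\le1$, and $\mathbb EZ=1$ if $\Lambda=0$. Cauchy's estimate gives $|f'|\le\ell$ on the line $\operatorname{Re}\zeta=1/\ell$, so
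$$|\mathbb EZ|\le|F(\ell)|+C\alpha .$$

Choose $\ell=b_\delta\min\{m,\log(n/v)\}$, with $b_\delta$ so small that $\ell\le s$ and the bound in (8) is at most $\min\{e^{s/6},\sqrt{n/v}\}$. By then taking $C_\delta$ large, we ensure that $\ell\ge1$ and that $s$, $n/v$ and $s\ell/\Gamma$ exceed any prescribed functions of $\delta$.

Since $d\ge\varepsilon^{-90}$,
$$d(s\ell)^{-3/2}=\varepsilon^2\Big(\frac\Gamma{s\ell}\Big)^{3/2},\qquad \varepsilon^{-8}(s\ell)^{-1/6}\le\varepsilon^2\Big(\frac\Gamma{s\ell}\Big)^{1/6}.$$
Proposition 2(3) therefore gives $|F(\ell)|\le\alpha$ whenever $D_d\ge\varepsilon$ and $\|\Lambda\|_F^2\le8/(\alpha s)$.

Now consider step 2. The matrix $\widehat\Lambda$ is independent of $Z$, and $\mathbb E\|\widehat\Lambda-\Lambda\|_F^2\le2/s$. The event $\|\widehat\Lambda\|_F^2\le2/(\alpha s)$ consequently has probability at least $1-\alpha$ if $\Lambda=0$. It has probability at most $\alpha$ if $\|\Lambda\|_F^2>8/(\alpha s)$.

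Some stream exceeds $2s$ arrivals with probability at most $6e^{-s/3}$. By Cauchy–Schwarz, this changes the mean score by at most $(6e^{-s/6})^{1/2}\le\alpha$. Combining the cases, every prompt satisfies
$$\big|\mathbb E[S\mid t]-\mathbf 1_{\mathrm{Dis}}(t)\big|\le C\alpha,\qquad \mathbb E[S^2\mid t]\le C\sqrt{n/v}.$$

Apply (1) to $S$ and to $1-2S$. Both uniform deviations have expectation at most $C(v/n)^{1/4}$, so both are at most $\alpha$ with probability at least $1-\delta$. The two conclusions follow, because
$$\mathrm{err}(G)=P_T(\mathrm{Dis})+\mathbb E\big[\mathbf 1_G(T)\big(1-2\cdot\mathbf 1_{\mathrm{Dis}}(T)\big)\big].\qquad ∎$$

### A.5 Proof of Theorem 1(b)

Put
$$\alpha=\delta/5,\qquad L_0=\min\{m,\log(en)\},\qquad \kappa=\alpha e^{-9L_0},\qquad L=\log(2/\kappa)=O_\delta(L_0).$$
Let $\mathcal E$ be the set of equal pairs of distributions on $[d]$, and let $\mathcal F$ be the set of pairs with $\mathrm{TV}\ge\varepsilon$.

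**Claim.** There are priors on $\mathcal E\cup\mathcal F$ with $\pi_0(\mathcal E)\ge1-\alpha$, $\pi_1(\mathcal F)\ge1-\alpha$ and $\|Q_{\pi_0}-Q_{\pi_1}\|_1\le\kappa$.

The claim implies the theorem. If $L_0=\log(en)$, then $n\kappa\le\alpha$. If $L_0=m$, Lemma 4 makes the laws equal at the cost of replacing $1-\alpha$ by $1-2\alpha$. Assign the priors to the two halves of the prompt set in either order. For a sufficiently large $N=O_\delta(n^2)$, the distance (2) is at most $2\alpha$, and the half assigned $\pi_1$ has error at most $\delta$ with probability at least $1-\alpha$. Under one of the two orders, the procedure returns the other half with probability at least $1/2-\alpha$.

**Step 1: duality.** Suppose the claim fails. The admissible laws $Q_{\pi_0}$ and $Q_{\pi_1}$ then form compact convex sets at $\ell_1$ distance greater than $\kappa$. Some function bounded by one separates them by $\kappa$.

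Shift and rescale this function so that its expectations over $\mathcal E\cup\mathcal F$ have minimum $0$ and maximum $1$. Call the result $g$. The free mass $\alpha$ of each prior can be placed at either extreme, so
$$|g|\le e^L,\qquad 0\le Q_{p,q}g\le1\ \text{ on }\mathcal E\cup\mathcal F,\qquad \min_{\mathcal F}Q_{p,q}g-\max_{\mathcal E}Q_{p,q}g\ge\alpha. \tag{9}$$

**Step 2: a path of priors.** Let $\lambda=C_0m$, where $C_0$ is large depending on $\delta$. In particular, $\lambda\ge L$. Since $\Gamma\le d$, we can take $c_\delta$ so small that $z_1:=4\lambda/d\le1$.

For $u\in[0,1]$, put $z=z_1+u$ and $r=\sqrt{zu}$. Independently create symbols of three types, each with one weight per model:

- $\mathrm{Poi}(\lambda)$ symbols with weights $(1,1)$;
- $\mathrm{Poi}(\lambda/(2z))$ symbols with weights $(z+r,z-r)$;
- $\mathrm{Poi}(\lambda/(2z))$ symbols with weights $(z-r,z+r)$.

Except with probability $Ce^{-c\lambda}$, all three counts are within a factor of two of their means. On this event there are at most $d$ symbols, and each model's total weight lies in $[\lambda/2,4\lambda]$. Place the symbols in $[d]$ by a uniformly random injection and normalize the weights to get $(p,q)$.

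If $u=0$, then $p=q$. In general, assume by symmetry that the first model has the smaller total weight. The symbols of the second type then give
$$\mathrm{TV}(p,q)\ge\frac\lambda{4z}\cdot\frac{2r}{4\lambda}=\frac18\sqrt{u/z}.$$
Thus $(p,q)\in\mathcal F$ for $u\ge u_1:=128\varepsilon^2z_1$.

Give each symbol two independent Poisson counts whose means are its weights. Label the observed symbols injectively at random, and evaluate $g$ on $m$ randomly chosen and ordered observations from each model. Return zero if there are more than $d$ observed symbols or too few observations. Let $\Psi(u)$ be the expected result.

On the event above, a model has fewer than $m$ observations with probability at most $Ce^{-c\lambda}$. Otherwise the selected observations have law $Q_{p,q}$. Taking $C_0$ large makes the total error $Ce^{L-c\lambda}$ at most $\alpha/10$. By (9),
$$|\Psi(u)|\le1+\alpha/10\quad(u_1\le u\le1),\qquad \Psi(u_1)-\Psi(0)\ge4\alpha/5. \tag{10}$$

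**Step 3: analytic continuation.** For $(a,b)\ne(0,0)$, consider the number of symbols with counts $(a,b)$. These numbers determine the law of the result above. They are independent Poisson variables with means
$$\mu_u(a,b)=\frac\lambda{a!\,b!}\left[e^{-2}+e^{-2z}\,\frac{(z+r)^a(z-r)^b+(z-r)^a(z+r)^b}{2z}\right].$$
Odd powers of $r$ cancel. The last fraction is therefore a polynomial in $(z,u)$ of degree $a+b-1$, with absolute coefficient sum at most $2^{a+b}$. For complex $|u|\le1$, it is bounded by $4^{a+b}$. Schwarz's lemma gives $|\mu_u-\mu_0|\le C\lambda|u|\,4^{a+b}/(a!\,b!)$. Since $\mu_0\ge\lambda e^{-2}/(a!\,b!)$,
$$\sum_{a,b}\frac{|\mu_u(a,b)-\mu_0(a,b)|^2}{\mu_0(a,b)}\le C\lambda|u|^2. \tag{11}$$

The sum $\sum_{a,b}\sup_{|u|\le1}|\mu_u(a,b)|$ is finite. Hence the Poisson series defining $\Psi$ converges uniformly and extends analytically to the unit disc. Its complex likelihood ratio with respect to $u=0$ has second absolute moment equal to the exponential of the left side of (11). By Cauchy–Schwarz,
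$$|\Psi(u)|\le e^{L+C\lambda|u|^2}\le e^{CL}\qquad\text{for }|u|\le u_0:=\sqrt{L/\lambda}.$$

**Step 4: Markov's polynomial inequality.** By Cauchy's estimates, a Taylor polynomial $P$ of degree $k\le CL$ approximates $\Psi$ within $\alpha/10$ on $|u|\le u_0/2$. Moreover,
$$\frac{k^2u_1}{u_0}\le C\,\frac{\varepsilon^2(\lambda L)^{3/2}}d=O_\delta\Big(\big(mL_0/\Gamma\big)^{3/2}\Big).$$
This is at most $\alpha/160$ when $c_\delta$ is small enough.

Let $M$ be the maximum of $|P|$ on $[0,u_0/2]$. Markov's inequality gives $|P'|\le4k^2M/u_0$ on this interval. By (10), $|P|\le2$ on $[u_1,u_0/2]$. Hence $M\le2+\alpha M/40$, so $M\le4$ and
$$|P(u_1)-P(0)|\le\alpha/10 .$$
But (10) gives $P(u_1)-P(0)\ge3\alpha/5$. This contradiction proves the claim. ∎

### A.6 Proof of Theorem 2: Upper Bound

Put $n'=n/v$, $s=\lfloor m/2\rfloor$ and $L=\max\{1,c_0\min\{m,\log(en'm)\}\}$, where $c_0$ is a small absolute constant. If $m\le C$ or $d>sL$, then $\mathcal R(n',m)\ge c$ and the zero estimator suffices. Assume otherwise.

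Fix a prompt, and merge one stream from each model in time order. Give an arrival the weight $w_j=a$ if it comes from $X$, and $w_j=b$ otherwise. Conditioning on the number of arrivals shows that
$$\widehat E(a,b)=\operatorname{tr}\Big(I-\prod_j(I-w_j\phi_j\phi_j^\top)\Big)\quad\text{has mean}\quad E(a,b)=\operatorname{tr}\big(I-e^{-s(a\rho+b\sigma)}\big).$$
When $a$ and $b$ have nonnegative real parts, the exponential is a contraction. On this domain, Duhamel's formula gives
$$|E(a,b)-E(a',b')|\le\min\big\{2d,\ s(|a-a'|+|b-b'|)\big\}. \tag{12}$$
Define
$$f(\zeta)=\frac1{2\pi s}\int_{-s^2}^{s^2}E\Big(\frac1{\zeta+ix},\frac1{\zeta-ix}\Big)\,dx,$$
and define $\widehat f$ in the same way from $\widehat E$. The function $f$ is bounded and analytic on $\operatorname{Re}\zeta>0$. Our score is
$$S=\operatorname{Re}\int\psi_L(y-i)\,\widehat f(1+1/L+iy)\,dy .$$

**Bias.** At $\zeta=0$, the integrand of $f$ is $\operatorname{tr}(I-e^{is\Lambda/x})$. Its imaginary part is odd in $x$, and for real $\lambda$,
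$$\frac1{2\pi s}\int_{\mathbb R}\big(1-\cos(s\lambda/x)\big)\,dx=\frac{|\lambda|}2 .$$
Bounding the tails by $1-\cos y\le y^2/2$ gives $|f(0)-D_d|\le1/s$.

By (12), the integrands of $f(\zeta)$ and $f(0)$ differ by at most $2d$. For $|x|\ge2|\zeta|$, they differ by at most $4s|\zeta|/x^2$. Splitting at $|x|=2|\zeta|+\sqrt{s|\zeta|/d}$ gives
$$|f(\zeta)-f(0)|\le C\Big(\sqrt{d|\zeta|/s}+d|\zeta|/s\Big).$$
Lemma 1 with $a=1/L$ now yields $|\mathbb ES-D_d|\le C\sqrt{d/(sL)}$.

**Variance.** For $\operatorname{Re}\zeta\ge1$, all factors in $\widehat E$ are contractions. Adding an arrival thus changes $\widehat f(\zeta)$ by at most
$$\frac1{2\pi s}\int_{-s^2}^{s^2}\frac{dx}{|\zeta\pm ix|}\le\frac{C\log s}s .$$
Apply Lemma 2 to the real and imaginary parts, and then use Minkowski's inequality. For small $c_0$,
$$\sqrt{\operatorname{Var}S}\le Ce^{6L}\,\frac{\log s}{\sqrt s}\le C(n's)^{1/8}\,\frac{\log s}{\sqrt s}.$$
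If $n'\le s$, this is at most $C$. If $n'>s$, it is at most $C\sqrt{n'/(sL)}$, because $L\le C\log n'$.

**Aggregation.** Replace $S$ by zero if either stream has more than $2s$ arrivals. The score then uses at most $m$ outputs per model. Its second moment does not increase, and its mean changes by at most $Ce^{6L-s/6}\le C/s$. Set $\widehat\theta(G)=\frac1n\sum_j\mathbf 1_G(t_j)S_j$. The bias bound and (1) give expected uniform error at most $C(\sqrt{v/n}+\sqrt{d/(sL)})$. ∎

### A.7 Proof of Theorem 2: Lower Bound

Mixing prompts of distance $0$ and distance $1$ reduces the problem to estimating a Bernoulli mean. This gives the term $n^{-1/2}$.

For the other term, let $C_0$ be a large absolute constant, and put
$$L=\min\{m,\log(enm)\},\quad k=\min\{\lfloor d/2\rfloor,\lceil mL\rceil\},\quad \lambda=C_0m,\quad y=\lambda/k,\quad \Omega=\sqrt{C_0L}.$$
Then $\beta:=1/(\Omega\sqrt y)=C_0^{-1}\sqrt{k/(mL)}$ is of order $\mathcal R(n,m)/C_0$.

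The Fourier transform of $\psi$ is nonnegative and supported in $[-6,6]$. Hence $\psi(u)(1\pm\cos7u)$ are two probability densities with finite fourth moments. Draw $U_1,\dots,U_k$ independently from one of them, and put $x_j=(\sqrt y+U_j/\Omega)^2$. For each $j$, create two symbols with weights $(x_j,y)$ and $(y,x_j)$. Both models have total weight $W=\sum_j(x_j+y)\ge\lambda$. Normalization gives two priors, one for each density.

**Separation.** Let $V=\sum_j|x_j-y|$. Then $\mathrm{TV}=V/W$ and $|W-2\lambda|\le V$, so
$$\Big|\mathrm{TV}-\frac V{2\lambda}\Big|\le\frac{V^2}{2\lambda^2}.$$
Since $V/\lambda$ is the average of $|2\beta U_j+\beta^2U_j^2|$, we obtain $\mathbb E\,\mathrm{TV}=\beta\,\mathbb E|U_1|+O(\beta^2)$.

Let $\chi(\xi)=\int\psi(u)\cos7u\cos\xi u\,du$. This function is nonnegative, vanishes on $[-1,1]$, and is not identically zero. The formula $|u|=\frac1\pi\int_{\mathbb R}(1-\cos\xi u)\xi^{-2}d\xi$ gives
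$$\int|u|\,\psi(u)\cos7u\,du=-\frac1\pi\int\frac{\chi(\xi)}{\xi^2}\,d\xi<0 .$$
For large $C_0$, the two prior means of $\mathrm{TV}$ therefore differ by at least $c\beta$.

**Indistinguishability.** Give the symbols Poisson counts with their weights as means. For the $j$th pair of symbols, a sufficient statistic for $x_j$ has law $\mathrm{Poi}(2x_j)$.

Let $g$ be real with $|g|\le1$. The function $\Phi(r)=\mathbb E\,g(\mathrm{Poi}(2r^2))$ extends to an entire function with $|\Phi(r)|\le e^{4(\operatorname{Im}r)^2}$. The expectations of $g$ under the two priors differ by
$$2\operatorname{Re}\int\psi(u)e^{7iu}\,\Phi(\sqrt y+u/\Omega)\,du .$$
Moving the contour to $\operatorname{Im}u=\Omega^2/8$ bounds this by $Ce^{-\Omega^2/16}$ in absolute value.

Each model has at least $m$ observations except with probability $e^{-c\lambda}$. Selecting $m$ of them gives
$$\kappa:=\|Q_{\pi_0}-Q_{\pi_1}\|_1\le Cke^{-C_0L/16}+Ce^{-c\lambda}\le Ce^{-cC_0L},$$
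where we used $k\le2e^{2L}$ and $L\le m$.

If $L=\log(enm)$, then $n\kappa\le1/10$ for large $C_0$. If $L=m$, apply Lemma 4. Since $\beta\ge1/(C_0m)$, the added weight $e^{9m}\kappa$ is then less than a quarter of the gap between the means, and the two laws become equal.

In either case, use one prior at every prompt and take $N$ large in (2). The two data laws are within total variation distance $1/5$, while the targets concentrate at values at least $c\beta$ apart. Le Cam's two-point argument gives expected error at least $c\,\mathcal R(n,m)$. ∎
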